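# A Sharp Growth Threshold for the Variable Stepsize Strategy of a Nonmonotone Accelerated Proximal Gradient Method on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The accelerated proximal gradient method of Liu and Wang uses no line search. Its stepsize is reduced when a curvature test fails, and otherwise grows according to a control series $\sum E(k)$, which they assume to converge. For convex composite problems and nonincreasing $E(k)$, with the test in its descent-lemma form, we determine how fast this series may diverge. The critical size of its partial sums is $\exp\big(2\sqrt{\log(2/\mu_1)\log k}\big)$, where $\mu_1$ is the reduction parameter. If the leading constant 2 is lowered, the iterates converge on every solvable convex problem. If it is raised, there is a smooth coercive convex function on the plane for which the function values are unbounded and a noncritical point is an accumulation point. For divergent series below the threshold we also find the exact worst-case exponent of the function values, for general convex problems and for each Kurdyka–Łojasiewicz exponent in the sublinear range. The results hold for all inertial parameters in $[0,1)$.

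**Keywords** Convex, Accelerated proximal gradient method, Variable stepsize strategy, Control series, Kurdyka–Łojasiewicz property, Lower bound

**Mathematics Subject Classification (2020)** 65K05 · 90C25 · 90C60

## 1 Introduction

Many models in signal processing and statistics take the composite form

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x).$$

In this paper $f$ is convex with an $L_f$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and the minimum $F^*$ is attained. The proximal gradient method iterates the map

$$T_\lambda(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y)).\tag{1}$$

Its accelerated versions [4] apply this map at an extrapolated point. Li and Lin [8] extended them to nonconvex problems by monitoring the function values.

Several methods choose $\lambda$ without knowing $L_f$ and without a line search. Malitsky and Mishchenko [12,13] use differences of gradients and allow geometric growth of the stepsize on convex problems. So does the recent rule of Tupitsa [16], which uses the norm of the newest subgradient. Lan, Li and Xu [7] and Yagishita and Ito [17] estimate the curvature from function values, and never increase the stepsize. Another group of methods allows increases but limits them by a summable sequence; see Liu, Wang and Liu [11], Hoai and Thai [6], Ye et al. [18] and Li, Huang and Zhou [9].

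We study the method of Liu and Wang [10], which belongs to the last group. After computing $x_k=T_{\lambda_k}(y_k)$, it evaluates

$$r_k=\frac{2\lambda_k\,\big(f(x_k)-f(y_k)-\langle\nabla f(y_k),x_k-y_k\rangle\big)}{\|x_k-y_k\|^2},\tag{2}$$

with $r_k=0$ if $x_k=y_k$ (see Remark 1 on the form of this test). It then sets

$$\lambda_{k+1}=\begin{cases}\mu_1\lambda_k/r_k,&r_k>\mu_0,\\ \lambda_k+\min\{\sigma,\lambda_k\}E(k),&r_k\le\mu_0.\end{cases}\tag{3}$$

In [10], $\sigma=1$. We allow any $\sigma\in(0,\infty]$, which includes purely multiplicative growth. When $\sum E(k)<\infty$, the test $r_k\le\mu_0$ fails only finitely often. This is the basis of the results in [10]: accumulation points are critical, and the function values converge at the rate $O(k^{-1/(1-2\theta)})$ under the Kurdyka–Łojasiewicz (KŁ) property with desingularizing function $Ct^\theta$, $0<\theta<1/2$. However, a convergent control series also means that the stepsize cannot recover from a late reduction.

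We ask how far the control series can be enlarged. Let $\Lambda_k$ be the stepsize obtained when no test fails, so that $\Lambda_1=\lambda_1$ and $\Lambda_{k+1}=\Lambda_k+\min\{\sigma,\Lambda_k\}E(k)$. Define

$$\chi=\limsup_{k\to\infty}\frac{(\log\Lambda_k)^2}{4\log(2/\mu_1)\,\log k}\in[0,\infty].\tag{4}$$

For positive nonincreasing $E(k)$ we prove the following.

* If $\chi<1$, the iterates converge to a minimizer of (P). If $F$ has KŁ exponent $\theta\in[0,1/2)$, where $\theta=0$ is no restriction, then
$$F(x_k)-F^*\le k^{-\frac1{1-2\theta}+(2\chi-1)^++o(1)}.\tag{5}$$
* If $\chi<1$ and $\sum E(k)=\infty$, the exponent in (5) is attained, along a subsequence, by a smooth convex function on $\mathbb R^2$.
* If $\chi>1$, the method diverges on a smooth coercive convex function on $\mathbb R^2$.

Thus the exponent of [10] survives up to $\chi=1/2$ and then deteriorates linearly, and the convergence guarantee is lost beyond $\chi=1$. For $\sigma=1$ one may replace $\Lambda_k$ in (4) by $\sum_{i\le k}E(i)$. Hence $E(k)=1/k$ is safe, while $E(k)=k^{-s}$ is unsafe for every $s\in[0,1)$. For $\sigma=\infty$ even $E(k)=1/k$ is unsafe, and the family $E(k)=a/(k\sqrt{\log(k+1)})$ has its threshold at $a=\sqrt{\log(2/\mu_1)}$. We do not decide the case $\chi=1$, and we do not claim that the divergent example has a positive KŁ exponent.

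The closest negative results known to us are the convex example in [13], where adaptive gradient descent diverges once its growth restriction is removed, and the nonconvergence example of Burdakov, Dai and Huang [5] for the Barzilai–Borwein method. In both, the stepsize may jump upwards freely. Here the increments may tend to zero almost as fast as $1/k$. We know of no earlier convergence result for (3) with a divergent control series.

Section 2 states the algorithm and its basic estimates. Section 3 proves convergence and (5). Section 4 constructs the examples.

## 2 The Accelerated Proximal Gradient Method with a General Control Series

**Algorithm 1** (the method of [10] with a general control series)

**Initialization.** Take $x_0\in\operatorname{dom}g$, $\lambda_1>0$, $0<\mu_1<\mu_0<1$, $\delta\in(0,1)$, $c>0$, $\sigma\in(0,\infty]$, $\gamma_k\in[0,1)$, $Q_k\ge0$, and a positive nonincreasing sequence $E(k)$. Set $y_1=x_0$ and $x_1=T_{\lambda_1}(y_1)$.

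**For $k\ge1$.** Compute $\lambda_{k+1}$ by (2) and (3), and put $\hat y=x_k+\gamma_k(x_k-x_{k-1})$. If

$$\|x_k-x_{k-1}\|^2\le c\,(F(x_{k-1})-F(x_k))\tag{6}$$

and

$$F(T_{\lambda_{k+1}}(\hat y))\le F(x_k)+\min\{Q_k,\delta(F(x_{k-1})-F(x_k))\},\tag{7}$$

set $y_{k+1}=\hat y$ (InertialStep). Otherwise set $y_{k+1}=x_k$ (ZeroStep). Set $x_{k+1}=T_{\lambda_{k+1}}(y_{k+1})$.

**Remark 1** The test is printed in [10] with $\nabla f(x_k)$ in place of $\nabla f(y_k)$, and with an absolute value. The two forms agree for convex quadratic $f$. The proof of Lemma 2.3 in [10] requires $\nabla f(y_k)$, so we use that form. Appendix C shows that the printed form can fail on a convex problem even when $\sum E(k)<\infty$.

By *step $k$* we mean the step that produces $x_k$. It *passes* if $r_k\le\mu_0$ and *fails* otherwise. Note that $0\le r_k\le L_f\lambda_k$. The letter $C$ denotes positive constants that do not depend on iteration indices.

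**Lemma 2.1** *For all $k$, we have $\lambda_{\min}:=\min\{\lambda_1,\mu_1/L_f\}\le\lambda_k\le\Lambda_k$ and $\lambda_{k+1}\le(1+E(k))\lambda_k$. Any positive sequence that eventually obeys the second line of (3) stays within constant factors of $\Lambda_k$.*

*Proof* See Appendix A.

**Lemma 2.2** *Let $\chi<\infty$. Then $\Lambda_k\le k^{o(1)}$, and at most $k^{o(1)}$ of the first $k$ steps fail. For large $k$ there is an integer interval $J_k=(k-W,k]\subset(k/2,k]$, with $W=k^{1-o(1)}$, such that*

$$\lambda_j\le3\lambda_i\prod_{i\le l<j,\ l\text{ fails}}\frac{\mu_1}{r_l}\qquad(k-W<i\le j\le k+1).\tag{8}$$

*Only $O(\sqrt{\log k})$ steps of $J_k$ fail, and the product of $1+r_l$ over these steps is at most $k^{o(1)}$.*

*Proof* See Appendix B.

We use the notation

$$d_k=x_k-x_{k-1},\qquad w_k=y_k-x_{k-1},\qquad e_k=x_k-y_k=d_k-w_k,$$

$$\Delta_k=F(x_k)-F^*,\qquad D_k=\Delta_{k-1}-\Delta_k,\qquad a_k=\|e_k\|^2/\lambda_k,\qquad b_k=(1+r_k)a_k.$$

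By (6), $\|w_k\|^2\le cD_{k-1}^+$ for $k\ge2$.

**Lemma 2.3** *For $k\ge1$ and $z\in\operatorname{dom}g$,*

$$F(x_k)-F(z)\le\frac{\langle e_k,z-x_k\rangle}{\lambda_k}+\frac{r_ka_k}2\le\sqrt{\frac{a_k}{\lambda_k}}\,\|z-x_k\|+\frac{b_k}2,\tag{9}$$

$$(1-r_k/2)\,a_k\le D_k+\sqrt{a_k/\lambda_k}\,\|w_k\|.\tag{10}$$

*If step $k$ passes, then*

$$2\lambda_k(F(x_k)-F(z))\le\|y_k-z\|^2-\|x_k-z\|^2.\tag{11}$$

*Proof* We have $-e_k/\lambda_k-\nabla f(y_k)\in\partial g(x_k)$. Add the corresponding subgradient inequality to the gradient inequality for $f$ at $y_k$, and use (2). This gives (9). Taking $z=x_{k-1}$ gives (10). Finally, (11) follows from $r_k\le1$ and the identity $\|y_k-z\|^2-\|x_k-z\|^2=2\langle e_k,z-x_k\rangle+\|e_k\|^2$. ∎

The next lemma shows that one step can amplify $b_k$ by a factor of order $\lambda_k$ only if $r_k$ is close to 2 or larger.

**Lemma 2.4** *For $k\ge2$,*

$$a_k\le C\lambda_k\big(\min\{\Delta_{k-1},b_{k-1}\}+\|w_k\|^2\big).\tag{12}$$

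*If $r_k\le2-2\eta$ with $\eta>0$, then*

$$b_k\le C_\eta\big(b_{k-1}+\|w_k\|^2/\lambda_k\big).\tag{13}$$

*If $k\ge3$ and step $k$ is an InertialStep, then*

$$\|w_k\|^2\le\|d_{k-1}\|^2\le Cb_{k-2}.\tag{14}$$

*Proof* Put $x=x_{k-1}$, $\lambda=\lambda_k$, $e=T_\lambda(x)-x$, $a=\|e\|^2/\lambda$ and $t=1/(1+L_f\lambda)$. Optimality in (1) gives $g(x+e)-g(x)+\langle\nabla f(x),e\rangle\le-a$. By convexity of $g$ and smoothness of $f$,

$$F(x)-F(x+te)\ge ta-t^2L_f\lambda a/2\ge ta/2.$$

The left side is at most $\Delta_{k-1}$. By (9) at step $k-1$ and $\lambda_k\le C\lambda_{k-1}$, it is also at most $Ct\sqrt{ab_{k-1}}+b_{k-1}/2$. Since $1/t\le C\lambda$, we get $a\le C\lambda\min\{\Delta_{k-1},b_{k-1}\}$. The map $T_\lambda-I$ is $(2+L_f\lambda)$-Lipschitz, so $\|e_k\|\le\|e\|+C\lambda\|w_k\|$. This proves (12).

Inequality (9) at step $k-1$, with $z=x_k$, gives

$$D_k\le C\sqrt{b_{k-1}/\lambda_k}\,\|d_k\|+b_{k-1}/2.$$

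Insert this in (10), and use $\|d_k\|\le\sqrt{\lambda_ka_k}+\|w_k\|$ and Young's inequality. This proves (13). The same bound for $D_{k-1}$, together with $\|d_{k-1}\|^2\le cD_{k-1}$, proves (14). ∎

**Lemma 2.5** *Let $V_k=\Delta_k+\frac{1+\delta}2D_k^+$. If step $k\ge2$ passes, then*

$$b_k+D_{k-1}^++D_k^++\|d_k\|^2/\lambda_k\le C(V_{k-1}-V_k).\tag{15}$$

*For every $k\ge2$,*

$$V_k\le V_{k-1}+b_k,\qquad b_k+\|d_k\|^2\le C\lambda_k^2V_{k-1}.\tag{16}$$

*Proof* An InertialStep has $D_{k-1}\ge0$ and $D_k\ge-\delta D_{k-1}$. Hence every InertialStep, and every step with $D_k\ge0$, satisfies

$$V_{k-1}-V_k\ge\tfrac{1-\delta}2(D_{k-1}^++D_k^+).$$

This covers all passing steps, because a passing ZeroStep has $D_k\ge a_k/2$ by (10). For any passing step, (10) gives $a_k\le4D_k^++4\|w_k\|^2/\lambda_k$, and (15) follows.

In the remaining case, a ZeroStep with $D_k<0$, inequality (10) gives $V_k=\Delta_{k-1}-D_k\le V_{k-1}+b_k$. The last assertion follows from (12), $r_k\le L_f\lambda_k$ and $\|w_k\|^2\le2cV_{k-1}$. ∎

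To get the exact threshold, we must lose only a constant factor in $b_k$ over an arbitrarily long run of passing steps. For gradient descent with a small constant stepsize, the function values form a convex sequence [3]. Here $L_f\lambda_k$ is unbounded, and we prove an averaged substitute. We use iterates as comparison points, as in the last-iterate analysis of Shamir and Zhang [14].

**Lemma 2.6** *If $1\le i<j$ and steps $i+1,\dots,j$ are passing ZeroSteps, then $b_j\le C(1+\lambda_j/\lambda_i)\,b_i$.*

*Proof* For $i\le l\le j$ put

$$G_l=F(x_l)-F(x_j)\ge0,\qquad t_l=\sum_{k=l+1}^j\lambda_k,\qquad A_l=\sum_{k=l+1}^j\lambda_kG_k.$$

Sum (11) over $l<k\le j$, once with $z=x_l$ and once with $z=x_j$, and add the results. The distances cancel, leaving $2A_l\le t_lG_l$. For $i<l<j$ we have $\lambda_l\le\lambda_j$, and therefore

$$A_{l-1}=A_l+\lambda_lG_l\ge\Big(1+\frac{2\lambda_l}{t_l}\Big)A_l\ge\frac{t_{l-1}(t_{l-1}+\lambda_j)}{t_l(t_l+\lambda_j)}A_l.$$

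If $j\ge i+2$, start from $A_{j-2}=\lambda_{j-1}D_j$ and $t_{j-2}\le2\lambda_j$ to get $A_i\ge t_i^2\lambda_{j-1}D_j/(6\lambda_j^2)$. Hence $D_j\le C\lambda_jG_i/t_i$. This bound is trivial for $j=i+1$.

Since $a_k\le2D_k$ on the run, the Cauchy–Schwarz inequality gives $\|x_j-x_i\|^2\le2t_iG_i$. By (9), $G_i\le\sqrt{2t_ia_iG_i/\lambda_i}+b_i/2$, so $G_i\le2t_ia_i/\lambda_i+b_i$. The claim follows from $b_j\le4D_j$ and $t_i\ge\lambda_j$. ∎

**Lemma 2.7** *There is a constant $\hat\lambda\ge1$ with the following property. Let $1\le m<s<j$ and $U_l=\max_{m\le i\le l}b_i$. Suppose that steps $s+1,\dots,j$ pass and have stepsizes at least $\hat\lambda$, and that $\lambda_l\le3\lambda_i$ for $s\le i\le l\le j$. Then $U_j\le CU_s$.*

*Proof* We may assume $U_j=b_l>U_s$ with $s<l\le j$. Let $i$ be the last InertialStep in $(s,l]$, or let $i=s$ if there is none. By Lemma 2.6, $U_j\le Cb_i$. If $i\le s+1$, then $b_i\le CU_s$ by (13) with $\eta=1/2$ and (14), and we are done.

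Suppose $i\ge s+2$. By (14), each of $\|w_i\|^2$, $\|d_{i-1}\|^2$ and $\|w_{i-1}\|^2$ is at most $CU_j$. Step $i-1$ passes, so

$$b_{i-1}\le2\|d_{i-1}-w_{i-1}\|^2/\hat\lambda\le CU_j/\hat\lambda.$$

Now (13) gives $U_j\le Cb_i\le C_1U_j/\hat\lambda$, with $C_1$ independent of $\hat\lambda$. This is impossible if $\hat\lambda>C_1$. ∎

## 3 Convergence Rate of the Function Values

**Definition 3.1** We say that $F$ has *KŁ exponent* $\theta\in[0,1/2)$ if, for every minimizer $\bar x$, there is $C$ such that

$$(F(x)-F^*)^{1-\theta}\le C\operatorname{dist}(0,\partial F(x))\tag{17}$$

whenever $x$ is close enough to $\bar x$ and $F(x)$ is close enough to $F^*$.

For $\theta>0$ this is the KŁ property with $\varphi(t)=\frac C\theta t^\theta$, as in [10]. For $\theta=0$ it always holds, by convexity.

**Lemma 3.1** *Let $\chi<\infty$ and $p\ge1$. Suppose that for each large $k$ there is $B_k>0$ with $V_j\le B_k$ for $1\le j\le k$, and*

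$$(V_j/B_k)^{1+1/p}\le C\Lambda_k(V_{j-1}-V_j)/B_k\tag{18}$$

*for all passing steps $j\in J_k$. Then $V_k\le B_k\,k^{-p+(2\chi-1)^++o(1)}$.*

*Proof* Let $N=O(\sqrt{\log k})$ be the number of failing steps in $J_k$. Note that $C^N=k^{o(1)}$ for every constant $C$.

*Step 1. A long passing run.* The interval $J_k$ contains $3W'$ consecutive passing steps, with $W'=k^{1-o(1)}$. On this run $v_j=V_j/B_k\le1$ is nonincreasing. While $v_j>0$, we have

$$v_j^{-1/p}-v_{j-1}^{-1/p}\ge1/(C\Lambda_k).$$

This is the usual argument of [2]. If $v_j\ge v_{j-1}/2$, use (18) and the mean value theorem. Otherwise the difference is at least $2^{1/p}-1$.

After the first $W'$ steps we therefore have $V_j\le B_kk^{-p+o(1)}$. By (15), the sum of $b_j$ over the other $2W'$ steps obeys a bound of the same form. Splitting these steps into $W'$ pairs, we find $m,m+1\in J_k$ with

$$V_{m+1}\le B_kk^{-p+o(1)},\qquad b_m+b_{m+1}\le B_kk^{-p-1+o(1)}.\tag{19}$$

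*Step 2. Large stepsizes.* Let $l$ be the largest index in $[m+1,k]$ such that $\lambda_j\ge\hat\lambda$ for all $m+1<j\le l$. Put $U_j=\max_{m\le i\le j}b_i$. Fix $\eta\in(0,1/2)$, and call step $j$ *severe* if $r_j>2-2\eta$.

Split $(m+1,l]$ into failing steps and at most $N+1$ passing runs. By Lemma 2.7 and (8), each run multiplies $U$ by at most $C$. By (12)–(14), a failing step multiplies $U$ by at most $C_\eta$ if it is not severe, and by at most $C(1+r_j)\lambda_j$ if it is severe. Lemma 2.2 then gives

$$U_l\le k^{o(1)}\,U_{m+1}\prod_{j\text{ severe}}\lambda_j.$$

Put $q=(2-2\eta)/\mu_1$ and $\ell=(\log3\Lambda_k)^+$. By (8), the $(i+1)$-th severe step has stepsize at most $3\Lambda_kq^{-i}$. Hence

$$\sum_{j\text{ severe}}\log\lambda_j\le\sum_{i\ge0}(\ell-i\log q)^+\le\ell+\frac{\ell^2}{2\log q}\le(2\chi_\eta+o(1))\log k,$$

where $\chi_\eta=\chi\log(2/\mu_1)/\log q$. By (15), (16) and (19),

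$$V_l\le V_{m+1}+NU_l\le B_kk^{-p+(2\chi_\eta-1)^++o(1)}.$$

*Step 3. Small stepsizes.* If $l<k$, then $\lambda_{l+1}<\hat\lambda$, so $\lambda_j<3\hat\lambda$ on $(l,k]$ by (8). There, passing steps do not increase $V$, and by (16) each failing step multiplies it by at most $C$. Thus $V_k\le C^NV_l$. Letting $\eta\to0$ completes the proof. ∎

The iterates are not yet known to be bounded, and InertialSteps may move them away from the minimizers. The next lemma controls this effect. It adapts the positive-part argument of Alvarez and Attouch [1], and does not need $\sup\gamma_k<1$. Fix a minimizer $x^*$, and put $h_k=\|x_k-x^*\|$ and $\pi_k=h_k^2-h_{k-1}^2$.

**Lemma 3.2** *If $1\le s<j$ and steps $s+1,\dots,j$ pass, then*

$$\sum_{k=s+1}^j(h_k-h_{k-1})^+\le C\sqrt{\Lambda_j(1+\log j)(V_s+\pi_s^+)}.$$

*Proof* Let $k_1<\dots<k_N$ be the indices in $(s,j]$ with $\pi_k>0$, and put $k_0=s$. By (11), $k_1,\dots,k_N$ are InertialSteps. For such a step, with $\gamma=\gamma_{k-1}$,

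$$\|y_k-x^*\|^2=h_{k-1}^2+\gamma\pi_{k-1}+\gamma(1+\gamma)\|d_{k-1}\|^2.$$

So (11) and (6) give

$$2\lambda_{\min}\Delta_k\le\pi_{k-1}^+-\pi_k^++2cD_{k-1}^+.$$

At the other indices of $(s,j]$ the right side is nonnegative. Summing over $(s,j]$ and using (15), we obtain $\sum_{i=0}^NV_{k_i}\le C(V_s+\pi_s^+)$.

By (15) again, $\|d_{k_i}\|^2\le C\Lambda_j(V_{k_{i-1}}-V_{k_i})$. Summation by parts gives $\sum_{i\ge1}i\|d_{k_i}\|^2\le C\Lambda_j(V_s+\pi_s^+)$. The claim follows from $h_k-h_{k-1}\le\|d_k\|$ and the Cauchy–Schwarz inequality. ∎

**Theorem 3.1** (Convergence below the threshold) *Let $\chi<1$. For every convex problem (P), the iterates of Algorithm 1 converge to a minimizer. If $F$ has KŁ exponent $\theta\in[0,1/2)$, then (5) holds. In particular, for every convex problem (P),*

$$F(x_k)-F^*\le k^{-\min\{1,\,2-2\chi\}+o(1)}.$$

*Proof* Since $\nabla f(x_j)-\nabla f(y_j)-e_j/\lambda_j\in\partial F(x_j)$,

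$$\operatorname{dist}(0,\partial F(x_j))^2\le C\|e_j\|^2\le C\lambda_jb_j.\tag{20}$$

*Step 1. A bound relative to the radius.* Let $R_k=1+\max_{j\le k}h_j$. For $1\le j\le k$ we have $\|e_j\|\le4R_k$, so convexity and (20) give $\Delta_j\le CR_k\|e_j\|\le CR_k^2$. Since $D_j^+\le\Delta_{j-1}$, it follows that $V_j\le B_k:=CR_k^2$. For a passing step $j\in J_k$, (15) gives

$$V_j^2\le CR_k^2(\lambda_jb_j+D_j^+)\le C\Lambda_kB_k(V_{j-1}-V_j).$$

This is (18) with $p=1$. As $\chi<1$, there is $\varepsilon>0$ with $V_k\le R_k^2k^{-\varepsilon}$ for all large $k$.

*Step 2. Convergence.* Let $K$ be large and $K\le k\le2K$. By Step 1, (16) and $\pi_k\le2R_{2K}\|d_k\|$,

$$\|d_k\|\le R_{2K}K^{-\varepsilon/2+o(1)},\qquad V_k+\pi_k^+\le R_{2K}^2K^{-\varepsilon/2+o(1)}.$$

By Lemma 2.2, $(K,2K]$ splits into $K^{o(1)}$ failing steps and passing runs. Apply the first bound to the failing steps and Lemma 3.2 to the runs. For large $K$ this gives

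$$\sum_{K<k\le2K}(h_k-h_{k-1})^+\le R_{2K}K^{-\varepsilon/5}.\tag{21}$$

Hence $R_{2K}\le R_K/(1-K^{-\varepsilon/5})$. Multiplying over powers of 2 shows that $R_k$ is bounded. Therefore $V_k\to0$, and all accumulation points are minimizers. By (21), $\sum(h_k-h_{k-1})^+<\infty$, so $h_k$ converges. Taking $x^*$ to be an accumulation point shows that $x_k$ converges.

*Step 3. The rate.* Now (17) applies to all late iterates. For late passing steps, (20) and (15) give

$$V_j^{2-2\theta}\le C(\lambda_jb_j+D_j^+)\le C\Lambda_j(V_{j-1}-V_j).$$

This is (18) with $p=1/(1-2\theta)$ and constant $B_k$. Lemma 3.1 gives (5). ∎

## 4 Worst-Case Examples

In this section $g=0$ and $\sum E(k)=\infty$, so $\Lambda_k\to\infty$. The parameters of Algorithm 1 are arbitrary but fixed, and the examples depend on them.

**Theorem 4.1** (Sharpness) *In each case below, there are a point $x_0$ and a coercive convex function $f:\mathbb R^2\to\mathbb R$, with 1-Lipschitz gradient, unique minimizer $0$ and $f(0)=0$, such that Algorithm 1 behaves as stated.*

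*(1) If $\chi>1$, then $\limsup f(x_k)=\infty$, and the noncritical point $(0,1)$ is an accumulation point of $\{x_k\}$.*

*(2) If $\chi<1$ and $\theta\in[0,1/2)$ is given, then $f$ has KŁ exponent $\theta$ and*

$$\limsup_{k\to\infty}\frac{\log f(x_k)}{\log k}=-\frac1{1-2\theta}+(2\chi-1)^+.$$

The trajectory repeats three movements. It first slides down a gentle vertical slope until step $K$, while the stepsize grows. It then zigzags horizontally. Each zigzag step multiplies the distance from the origin by almost $\sqrt\lambda$, but divides the stepsize only by about $2/\mu_1$. The total amplification is about $K^\chi$, starting from about $1/K$ times the length of the slide. Finally, the trajectory returns to the top of a new slide.

### 4.1 Prescribing the trajectory

Write points as $(u,v)$, and let $H=\{v\ge0\}$. A *node* is a triple $(z,s,\varphi)$ consisting of a location, a slope and a value. A function $f$ *fits* the node if $f(z)=\varphi$ and $\nabla f(z)=s$. The *affine function* of the node is

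$$\ell(x)=\varphi+\langle s,x-z\rangle+\tfrac12\|s\|^2.$$

Its *base point* is $z-s$, and its *height* is $\ell(z-s)=\varphi-\frac12\|s\|^2$.

A family of nodes is *consistent* if:

* all base points lie in $H$ and all heights are positive;
* all affine functions are negative at $0$;
* at the base point of each node, no affine function of the family exceeds that node's height.

The second condition implies $\ell(x)\le\|s\|\|x\|$. The next lemma is a form of smooth convex interpolation [15].

**Lemma 4.1** *Consider a consistent family. Let $\psi_0\ge0$ be a finite convex function with $\psi_0(0)=0$, whose value at each base point is at most the corresponding height. Put*

$$\psi=\max\{\psi_0,\sup_i\ell_i\},\qquad f(x)=\min_y\{\psi(y)+\tfrac12\|x-y\|^2\}.$$

*Then $f$ is convex, has a 1-Lipschitz gradient and fits every node. Moreover, $\min f=f(0)=0$, and $f$ and $\psi$ have the same minimizers.*

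*Proof* The function $\psi$ is convex, lower semicontinuous and nonnegative, with $\psi(0)=0$, and $f$ is its Moreau envelope. Since $\ell_i$ is active at $z_i-s_i$, we have $s_i\in\partial\psi(z_i-s_i)$. Thus $\operatorname{prox}_\psi(z_i)=z_i-s_i$, which gives $\nabla f(z_i)=s_i$ and $f(z_i)=\varphi_i$. The other assertions are standard properties of the envelope. ∎

An *$\epsilon$-node* has a location $(u,v)$ with $v\ge4\epsilon>0$, slope $(0,\epsilon)$ and value $\epsilon(v-\epsilon)$. Its height is at least $\epsilon v/2$. All $\epsilon$-nodes share the affine function $(u,v)\mapsto\epsilon(v-\epsilon/2)$.

Put $\beta_0=\max\{4/\mu_0,2c\}$. If $f$ is convex and step $k$ is a ZeroStep with $d_k\ne0$, then the following hold.

**(R1)** If $\lambda_k\ge\beta_0$, step $k+1$ is a ZeroStep. Indeed, convexity gives $D_k\le\|d_k\|^2/\lambda_k$, so (6) fails.

**(R2)** $r_k=2+2\lambda_k(f(x_k)-f(x_{k-1}))/\|d_k\|^2$.

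**(R3)** Suppose $\lambda_k\ge\beta_0$, the step starts at an $\epsilon$-node fitted by $f$, and it ends at a point of $H$ where $f\le\epsilon^2$. Then it passes, because (2) gives $r_k\le4/\lambda_k$.

### 4.2 The slide, the zigzag and the return

**Lemma 4.2** *Fix $\nu\ge0$ with $\nu>1-\chi$, a number $M\ge4$, an index $k_0$ and a stepsize $\lambda\ge\beta_0$. There are a constant $M'$ and infinitely many $K$ such that, for every $\rho>0$, there exist a finite consistent family (a "block") and a point $X=(\xi,0)$ with the following properties.*

*(a) The first location has second coordinate $\rho$. Suppose that a convex $f$ fits the block, that $x_{k_0}$ is this location, and that step $k_0+1$ is a ZeroStep with stepsize $\lambda$. Then the algorithm visits all locations and then $X$, using only ZeroSteps. It reaches $X$ at an index larger than $K$, with a stepsize at least $M$, from a node with $\|z\|\le\xi/M$ and $\varphi\le\xi^2/M$.*

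*(b) $M\rho K^{-\nu}\le\xi\le M'\rho K^{-\nu}$.*

*(c) All locations, slopes and base points have norm at most $2\rho$, and the first value is at most $\rho^2$. All base points satisfy $u\le\xi/4$. On $H\cap\{|u|\le\xi\}$, all affine functions are at most $\xi^2/M+\rho v$.*

*(d) Each height is at least $\|z-s\|^2/(M'K\Lambda_{K+1})$. In (a), $f(x_{\lfloor K/2\rfloor})\ge\rho^2/(M'K\Lambda_{K+1})$.*

*Proof* *Step 1. Parameters.* Choose $\eta\in(0,1/4)$ so that $q=2(1+\eta)/\mu_1$ satisfies

$$(1-2\eta)\,\chi\,\frac{\log(2/\mu_1)}{\log q}>1-\nu.\tag{22}$$

Starting from $\lambda_{k_0+1}=\lambda$, define $\lambda_k$ up to $k=K+1$ by the second line of (3). By Lemma 2.1, $\lambda_{K+1}$ is within constant factors of $\Lambda_{K+1}$. Put

$$t=\sum_{k=k_0+1}^K\lambda_k\le K\lambda_{K+1},\qquad\epsilon=\rho/t,\qquad\tau_j=\lambda_{K+1}q^{-j}.$$

Let $\bar\tau\ge\beta_0$ be a large constant, independent of $K$ and $\rho$, with $\bar\tau^{1/2-\eta}\ge M$. Let $m$ be the last index with $\tau_m\ge\bar\tau$. We take $K\ge2k_0+2$ so large that $m\ge1$. Define $R_0<\dots<R_{m+1}$ and $\xi$ by

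$$R_m=\rho K^{-\nu},\qquad R_{j+1}=\tau_j^{1/2-\eta}R_j\quad(0\le j\le m),\qquad\xi=R_{m+1}.$$

Since $\tau_m<q\bar\tau$, property (b) holds. We have

$$\sum_{j<m}\log\tau_j\ge\frac{(\log\tau_0)^2-(\log\tau_m)^2}{2\log q},$$

and therefore

$$\log\frac\epsilon{R_0}\ge(1-2\eta-o(1))\frac{(\log\Lambda_{K+1})^2}{4\log q}-(1-\nu)\log K.$$

By (4) and (22), $R_0\le\epsilon$ for an infinite set of $K$ that does not depend on $\rho$. Take $K$ in this set.

*Step 2. Nodes.* Put $z_j=((-1)^{m+1-j}R_j,0)$, so that $z_{m+1}=X$, and write $z_0=(u_0,0)$. The *slide* consists of the $\epsilon$-nodes at

$$(u_0,v_k),\qquad v_k=\epsilon\sum_{i=k+1}^K\lambda_i,\qquad k_0\le k<K.$$

The *zigzag* consists of the nodes $(z_j,s_j,\varphi_j)$, $0\le j\le m$, where

$$s_j=\frac{z_j-z_{j+1}}{\tau_j},\qquad\varphi_0=\frac{\eta R_0^2}{\tau_0},\qquad\varphi_j=\varphi_{j-1}+\frac{\eta(R_{j-1}+R_j)^2}{\tau_{j-1}}.$$

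Using $R_{j+1}\ge4R_j$, and induction for the upper bound on $\varphi_j$, we get

$$\frac\eta q\frac{R_j^2}{\tau_j}\le\varphi_j\le\frac{R_j^2}{\tau_j},\qquad\frac{R_j}{\tau_j^{1/2+\eta}}\le\|s_j\|\le\frac{2R_j}{\tau_j^{1/2+\eta}}=\frac{2R_{j+1}}{\tau_j}.\tag{23}$$

For large $\bar\tau$ it follows that $\|s_j\|^2\le\varphi_j\le\|s_j\|R_j/4$. In particular $\|s_j\|\le R_j/4$. So the base point of node $j$ lies between $0$ and $z_j$, and its height is at least $\varphi_j/2$.

*Step 3. Consistency.* Let $\pm$ be the sign of the first coordinate of $z_j$. Then

$$\ell_j(u,v)=\varphi_j+\tfrac12\|s_j\|^2+\|s_j\|(\pm u-R_j),$$

which is negative when $\pm u\le R_j/2$. This covers the origin, the base points of the zigzag nodes $i<j$ and $i=j+1$, and, for $j\ge1$, the base points of the slide.

At the base point of a zigzag node $i\ge j+2$, (23) gives, for large $\bar\tau$,

$$\ell_j\le\|s_j\|R_i\le2R_{i-1}R_i/\tau_i\le\varphi_i/2.$$

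At the base points of the slide, $\ell_0\le\frac32\varphi_0\le\epsilon^2$, while the heights are at least $2\epsilon^2$. Finally, the affine function of the slide is negative on the line $v=0$. Hence the block is consistent.

*Step 4. The trajectory and the bounds.* Steps between slide nodes have $r_k=0$. Step $K$ ends at $z_0$ and passes by (R3), so the next stepsize is $\tau_0$. By (R2), the step from $z_{j-1}$ to $z_j$, $1\le j\le m$, has $r=2+2\eta$, so the next stepsize is $\tau_j$. All these steps are ZeroSteps by (R1). Together with $R_m\le\xi/M$ and $\varphi_m\le R_m^2$, this proves (a).

Property (c) follows from $R_0\le\epsilon\le\rho$, $R_m\le\rho$ and $\|s_j\|\le R_m\le\xi/M$.

For (d), a slide node has $\|z-s\|^2\le2v_k^2$ and height at least $\epsilon v_k/2\ge v_k^2/(2t)$. A zigzag node has height at least $\eta R_j^2/(2q\tau_0)$. The stepsizes increase along the slide, so $v_{\lfloor K/2\rfloor}\ge\rho/2$, and the value there is at least $\rho^2/(4t)$. ∎

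**Lemma 4.3** *There are constants $M_0\ge\beta_0$ and $\kappa_0>0$ with the following property. Suppose that a ZeroStep with stepsize $\tau\ge M_0$ leads from $z$ to $X=(\xi,0)$, where $\xi>0$. Let $Z\in H$ and $\|z\|,\|Z\|\le\xi/M_0$, and let values $f(z),f(Z)\in[0,\xi^2/M_0]$ be prescribed. For every $\beta\in[\beta_0,2\beta_0]$ there is a node at $X$ (a "return node") such that:*

*(a) If a convex $f$ with these values fits it, the iterate after $X$ is $Z$, and the step from $Z$ is a ZeroStep with stepsize $\beta$.*

*(b) Its base point lies on the segment $[X,Z]$, its slope has norm at most $\xi$, and its height is at least $\kappa_0\xi^2$. Its affine function is negative on $H\cap\{u\le\xi/4\}$.*

*Proof* Divide points and slopes by $\xi$ and values by $\xi^2$, so that $\xi=1$. Put $\omega=2/\mu_1>2$, and consider the following linear system in $1/\alpha$ and $\varphi$:

$$\frac1\alpha=\omega\Big(\frac1\tau+\frac{\varphi-f(z)}{\|X-z\|^2}\Big),\qquad\frac1\beta=\omega\Big(\frac1\alpha+\frac{f(Z)-\varphi}{\|X-Z\|^2}\Big).\tag{24}$$

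As $M_0\to\infty$, it tends uniformly to the nonsingular system $1/\alpha=\omega\varphi$, $1/\beta=\omega(1/\alpha-\varphi)$. The solution of the latter is $\alpha=(\omega-1)\beta$, $\varphi=1/(\omega\alpha)$. So for large $M_0$, (24) has a solution with $\alpha>\beta>4$. Take the node $(X,(X-Z)/\alpha,\varphi)$.

By (R2) and (24), the step into $X$ has $r=\mu_1\tau/\alpha\to\infty$. It fails, and the next stepsize is $\alpha$. By (R1) the next iterate is $Z$. That step has $r=\mu_1\alpha/\beta\to2-\mu_1>\mu_0$, so it also fails, and the next stepsize is $\beta$. With (R1), this proves (a).

In the limit, the height and the value $\ell(1/4,0)$ are respectively

$$\frac1\alpha\Big(\frac1\omega-\frac1{2\alpha}\Big)>0\qquad\text{and}\qquad\frac1\alpha\Big(\frac1\omega-\frac34+\frac1{2\alpha}\Big)<0,$$

because $\alpha>2\omega>4$ there. Both bounds are uniform in $\beta$. The slope has a positive first coordinate and a nonpositive second coordinate. This proves (b) for large $M_0$. ∎

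### 4.3 Proof of Theorem 4.1

*Step 1. The start.* Put $\epsilon_0=1/(2\beta_0)$, and run Algorithm 1 on the linear function $\epsilon_0v$. Every test passes, (7) holds whenever (6) does, and the points $y_k,x_k$ move down a vertical line. Also $\|d_k\|\ge\epsilon_0\Lambda_k$ and $D_k=\epsilon_0\|d_k\|$, so (6) fails once $\Lambda_k>c$.

Fix $k_1\ge2$ with $\Lambda_{k_1-1}\ge2\beta_0$. Then step $k_1$ is a ZeroStep of length at least 1. Let $P$ be the distance travelled in the first $k_1$ steps. The *ramp* is the consistent family of all $\epsilon_0$-nodes located in $[-1,1]\times[1,P+1]$.

We shall choose blocks $n=1,2,\dots$ with parameters $K_n\to\infty$ and $\rho_n\to0$, where $\rho_n\le\epsilon_0$. Denote their first locations by $(u_n,\rho_n)$ and their exit points by $X_n=(\xi_n,0)$. Take $x_0=(u_1,\rho_1+P)$. All points used before $x_{k_1}$ then lie on the ramp, and $x_{k_1}=(u_1,\rho_1)$. Step $k_1$ passes by (R3). So block 1 starts with $k_0=k_1$ and $\lambda=\Lambda_{k_1+1}$.

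*Step 2. Linking the blocks.* We always take $M\ge\max\{M_0,2/\kappa_0\}$, and place a return node at $X_n$ with target $Z_n$.

**Case (1).** Take $\nu=0$, $Z_n=(u_{n+1},1)$ and $\beta=2\beta_0(1-\rho_{n+1})$. The point $Z_n$ lies on the ramp. The step from $Z_n$ ends at $(u_{n+1},\rho_{n+1})$ and passes by (R3). Thus the starting index and stepsize of a block are known once the earlier blocks and its own $\rho$ are known. For block $n$ we choose $\rho_n$ first, then $M$, then $K_n$. Since $\xi_n\ge M\rho_n$, we can make $\rho_n$ as small and $\xi_n$ as large as we wish. We require $\xi_n\ge n$.

**Case (2).** Put $p=1/(1-2\theta)$, and take

$$\nu=1-\chi+1/n,\qquad\rho_n=K_n^{-(p-1)/2-1/n},\qquad Z_n=(u_{n+1},\rho_{n+1}),\qquad\beta=\beta_0.$$

The starting index and stepsize of a block depend only on the earlier blocks. By taking $K_n$ large, we can make $\rho_n$ as small as we wish and ensure $\xi_n\le\rho_n$.

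We take $\xi_n$ large in Case (1), and $\rho_{n+1}$ small in Case (2), so that Lemma 4.3 applies and $\rho_n\|Z_n\|\le\kappa_0\xi_n^2/2$. By Lemmas 4.2(c) and 4.3(b), block $n$ and its return node then form a consistent family.

*Step 3. Consistency between stages.* At stage $n$, call the ramp, the earlier blocks and their return nodes *old*. There is $\zeta\in(0,1)$ such that:

* old affine functions are negative on $H\cap\{\|x\|\le\zeta\}$;
* old heights are at least $\zeta$;
* old slopes and base points have norm at most $1/\zeta$.

The return node at $X_{n-1}$ depends on block $n$. However, Lemma 4.3(b) bounds it in terms of $\xi_{n-1}$ alone, so $\zeta$ can be fixed before block $n$ is chosen.

Require $2\rho_n\le\zeta^2$. Then old affine functions are negative at the base points of block $n$. At old base points, the affine functions of block $n$ are at most $2\rho_n/\zeta\le\zeta$. In Case (2), the same argument covers the return node at $X_n$, because $\xi_n\le\rho_n$.

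In Case (1), also require $\xi_n\ge\max\{4,1/\kappa_0\}/\zeta$. Then the affine function of the return node is negative at all old base points. At its own base point, old affine functions are at most $\xi_n/\zeta\le\kappa_0\xi_n^2$. Hence the whole family is consistent.

*Step 4. The function.* In Case (1), and in Case (2) with $\theta=0$, apply Lemma 4.1 with $\psi_0=(-v)^+$. We check that $\psi>0$ away from the origin. For $v<0$ this is clear, and for $v>0$ a sufficiently late slide has a positive affine function. For $u\ne0$, use the first two zigzag nodes of a late block. Their base points lie on opposite sides of $0$ and tend to $0$, and each affine function is positive beyond its base point. So $0$ is the unique minimizer of $f$, and by convexity $f$ is coercive.

In Case (2) with $\theta>0$, note that $1/\theta-2=2/(p-1)$. Every node of stage $n$ satisfies

$$\|z-s\|^{1/\theta-2}\le(2\rho_n)^{2/(p-1)}\le CK_n^{-1-2/(n(p-1))}.$$

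Since $\Lambda_{K+1}\le K^{o(1)}$, Lemmas 4.2(d) and 4.3(b) show that its height is at least $\|z-s\|^{1/\theta}$, provided $K_n$ was chosen large enough. We may therefore use $\psi_0=\kappa\|x\|^{1/\theta}$, with $\kappa\in(0,1]$ small enough for the ramp. Then

$$f(x)\ge\min\{\kappa(\|x\|/2)^{1/\theta},\|x\|^2/8\}.$$

So $f$ is coercive with unique minimizer $0$, and $\|x\|\le Cf(x)^\theta$ near $0$. Together with $f(x)\le\|\nabla f(x)\|\|x\|$, this gives (17).

*Step 5. Conclusion.* The function $f$ fits every node, so the algorithm follows the prescribed trajectory. In Case (1), $f(X_n)\ge\kappa_0\xi_n^2\to\infty$ and $Z_n\to(0,1)$, where $\nabla f=(0,\epsilon_0)\ne0$.

In Case (2), for $K_n$ chosen large enough, Lemmas 4.2 and 4.3 give

$$f(x_{\lfloor K_n/2\rfloor})\ge K_n^{-p-3/n},\qquad f(X_n)\ge\kappa_0\rho_n^2K_n^{-2\nu}\ge K_n^{-p+2\chi-1-5/n}.$$

The last exponent is negative, and $X_n$ is reached after step $K_n$. Hence the upper limit in the theorem is at least $-p+(2\chi-1)^+$. Theorem 3.1 gives the reverse inequality. ∎

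## A Proof of Lemma 2.1

At a failing step, $\mu_1/L_f\le\lambda_{k+1}<\lambda_k$. At a passing step, $\lambda_{k+1}=\Phi_k(\lambda_k)$, where $\Phi_k(\lambda)=\lambda+\min\{\sigma,\lambda\}E(k)$. The map $\Phi_k$ is increasing, and $\lambda\le\Phi_k(\lambda)\le(1+E(k))\lambda$. The bounds follow by induction.

Also, $\Phi_k(\lambda)/\lambda$ is nonincreasing in $\lambda$. Thus $\lambda\le\lambda'$ implies $1\le\Phi_k(\lambda')/\Phi_k(\lambda)\le\lambda'/\lambda$, which proves the last assertion. ∎

## B Proof of Lemma 2.2

Put $S_k=\sum_{i\le k}E(i)$. By (4), $\log\Lambda_k=O(\sqrt{\log k})$. Since $\Lambda_{k+1}\ge\min\{\sigma,\lambda_1\}S_k$, we have $S_k\le k^{o(1)}$. If $N$ of the first $k$ steps fail, then

$$\lambda_{\min}\le\lambda_{k+1}\le\lambda_1e^{S_k}(\mu_1/\mu_0)^N,$$

so $N\le C(1+S_k)\le k^{o(1)}$.

Take $W=\lfloor k/(2+S_k)\rfloor$. Because $E$ is nonincreasing, $\sum_{l\in J_k}E(l)\le WS_k/k\le1$. Hence $\prod_{l\in J_k}(1+E(l))\le3$, which gives (8). In particular,

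$$\prod_{l\in J_k,\ l\text{ fails}}\frac{r_l}{\mu_1}\le\frac{3\Lambda_k}{\lambda_{\min}}.$$

Each factor exceeds $\mu_0/\mu_1>1$, so there are $O(\sqrt{\log k})$ factors. The last assertion follows from $1+r_l\le2r_l/\mu_1$ for failing steps. ∎

## C The Test with the Gradient at the New Point

Replace $\nabla f(y_k)$ by $\nabla f(x_k)$ in (2) and take the absolute value. Let $\sigma=1$ and $S=\sum E(k)<\infty$. We show that for large $\lambda_1$ the resulting method fails on a smooth coercive convex function on $\mathbb R^3$.

Fix $\tau$ with $0<\tau^2<\mu_0/2$. Define the 4-periodic sequences

$$s_j=\big(\cos\tfrac{j\pi}2,\ \sin\tfrac{j\pi}2,\ (-1)^j\tau\big),\qquad z_0=0,\qquad z_{j+1}=z_j-\lambda_1s_j.$$

Let $f$ be the Moreau envelope of $\max_j\langle s_j,x-z_j\rangle$. It is coercive, because $s_0,\dots,s_3$ span $\mathbb R^3$ and sum to zero. At $z_{j+1},z_{j+2},z_{j+3}$, the $j$-th affine function equals $-\lambda_1(1+\tau^2)$, $-\lambda_1$ and $-\lambda_1\tau^2$. So for large $\lambda_1$,

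$$f(x)=\langle s_j,x-z_j\rangle-\tfrac12(1+\tau^2)\qquad\text{whenever }\|x-z_j\|\le3S.$$

Take $\lambda_1>c$ and $x_0=0$. As long as the tests pass, all steps are ZeroSteps, by the argument for (R1). The numbers $\lambda_k-\lambda_1$ increase within $[0,S]$, and all sums of consecutive $s_j$ have norm at most 2. Summation by parts therefore gives $\|x_k-z_k\|\le2S$.

Since $\langle s_k,s_{k-1}\rangle=-\tau^2$, the next test value is $2\tau^2/(1+\tau^2)+O(S/\lambda_1)$, uniformly in $k$. This is below $\mu_0$ for large $\lambda_1$. By induction, every test passes, the iterates are bounded, and $\|\nabla f(x_k)\|\ge1$ for all $k$.
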